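# Larger Subsets Help When Scores Are Large: Near-Minimax Regret for Contextual Preference Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual preference bandit, the learner receives up to $K$ items from the unit ball of $\mathbb R^d$, plays at most $q$ of them, and observes a Plackett–Luce winner determined by linear scores $\theta^\top x$. For $\|\theta\|\le1$, Saha (2021) obtained the regret rate $\tilde\Theta(\sqrt{dT})$ for every $q$, and asked whether larger subsets help when the items differ widely in quality. We show that they do. For $\|\theta\|\le B$, with any $B\ge1$, the minimax regret is
$$\tilde\Theta\left(\sqrt{dT}+B\sqrt{\Big(1+\frac{\min\{K,B,d\}}{q}\Big)T}\right),$$
provided $T\ge d^7$ and $d\ge23\log(4T)$. The lower bound uses contexts that are i.i.d. across rounds, with dependent items inside a context. The upper bound holds for every fixed context sequence and has no exponential dependence on $B$. Within this range, duels cost $\tilde\Theta(\sqrt{dT}+B^{3/2}\sqrt T)$ when $B\le\min\{K,d\}$. When $B\ge\sqrt d$, winner feedback on $q$ items improves on duels by a factor $\tilde\Theta(\sqrt{\min\{q,K,B,d\}})$.

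## 1 Introduction

A system that learns from choices must decide how many options to show. A longer list tests more items at once, but the user still reports only one favourite. Saha [20] studied this question for linear scores and changing contexts. That work gives regret $\tilde O(\sqrt{dT}/\kappa)$, where $\kappa$ is the smallest relevant slope of the sigmoid, and an $\Omega(\sqrt{dT})$ lower bound for every subset size $q$. It concludes that larger subsets do not speed up learning, and leaves open what happens under a large "quality gap" between items.

The two bounds match only when scores are of constant size. If $\|\theta\|=B$, then $1/\kappa=e^{\Theta(B)}$. One might expect large scores to make the problem easy, because choices become almost deterministic. However, a deterministic choice reveals an order and nothing about magnitudes. An item can therefore be excellent in one rare context without visibly affecting the choices in any other. The learner has to search for such items, and a larger subset searches faster.

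We determine the cost of this search. Write $m=\min\{K,B,d\}$.

1. **Upper bound.** For all parameters and every fixed context sequence, we give an algorithm with expected regret $\tilde O(\sqrt{dT}+B\sqrt{(1+m/q)T}+Bd^{7/2})$ (Thm. 6). We make no claim about its running time.

2. **Lower bound.** If $T\ge d$, $d\gtrsim\log T$ and $B\gtrsim\log^2T$, every algorithm has regret $\tilde\Omega(B\sqrt{(1+m/q)T})$ (Thm. 8). In the hard instances, the best item of every context leads all others by $\tilde\Omega(B)$.

3. **The value of larger subsets.** For $T\ge d^7$ and $d\ge23\log(4T)$, these bounds give the minimax regret up to logarithms (Thm. 10). For example, with $B=\sqrt d\le K$, duels have regret $\tilde\Theta(d^{3/4}\sqrt T)$, while subsets of size $\sqrt d$ have regret $\tilde\Theta(\sqrt{dT})$.

4. **A limit on lower-order terms.** Even with two items per context, no algorithm has regret $\tilde O(\mathrm{poly}(d)\sqrt T+\mathrm{poly}(d,B))$ (Cor. 12).

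**Related Works.** Later algorithms for linear contextual duels [4, 11, 16] have leading terms that depend on the smallest slope of the link function. Di, He and Gu [10] remove this dependence from the leading term for the sigmoid link. For a fixed decision set, Ben Yahmed, Abeille and Calauzènes [3] prove $\tilde O(d\sqrt T+d^3/\kappa)$ in our notation. Cor. 12 shows that, with changing contexts, the last term of such a bound cannot be made polynomial in $B$. General function classes are treated in [23, 24], for duels and with polynomial dependence on $K$.

For a fixed finite item set, Saha and Gopalan [21] show that winner feedback on larger subsets need not improve regret. Instance-dependent sample complexities can improve when the weights are very uneven [7, 22]. We know of no earlier result in which winner feedback gives a polynomial gain in the leading term of the contextual minimax regret.

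Several of our tools are borrowed. The lower bound combines the search argument of apple tasting [13], the difficulty of points in convex position [9], and the binary-tree representation of thresholds [12]. The algorithm uses tempered and tilted posteriors [16, 25], log-concave densities for search [19], inverse-gap sampling [1, 6], Winnow-type updates [17] with a Gaussian margin argument [15], and stagewise elimination [2, 8, 20]. The idea that a sorted list in $\mathbb R^d$ contains only about $d$ independent uncertainties comes from comparison-based inference [14].

## 2 Preliminaries and Problem Formulation

**Notations.** Let $[n]=\{1,\dots,n\}$, $\sigma(y)=1/(1+e^{-y})$, $y^+=\max\{y,0\}$, $y^-=\max\{-y,0\}$ and $\|z\|_M=\sqrt{z^\top Mz}$. The symbols $O,\Omega,\gtrsim$ hide absolute constants. A tilde also hides powers of $\log(2dKBT)$.

### 2.1 Problem Setup

The learner knows $d$, $T$, $K\ge q\ge2$ and $B\ge1$. An unknown $\theta\in\mathbb R^d$ with $\|\theta\|\le B$ gives item $x$ the score $\theta^\top x$. In round $t$ the learner sees a nonempty set $\mathcal S_t$ of at most $K$ points of the unit ball. It plays $\mathcal X_t\subseteq\mathcal S_t$ with $1\le|\mathcal X_t|\le q$. Playing a singleton corresponds to dueling an item against itself in [20].

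**Feedback Model.** The learner observes one winner $o_t\in\mathcal X_t$, where
$$\Pr(o_t=x\mid\mathcal X_t)=\frac{e^{\theta^\top x}}{\sum_{y\in\mathcal X_t}e^{\theta^\top y}}.$$

**Objective.** Let $\bar x_t$ be the average of the items of $\mathcal X_t$. As in [20], the regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal S_t}\theta^\top x-\theta^\top\bar x_t\Big).$$
We write $\mathcal R_q$ for the minimax value of $\mathbf E R_T$ when the sets $\mathcal S_t$ are i.i.d. The supremum is over $\theta$ and the law of $\mathcal S_t$.

**Remark 1 (Context models).** Our upper bound holds for every fixed sequence of contexts, and hence for i.i.d. contexts. Our lower bounds hold for i.i.d. contexts with a known law. As in the lower bounds of [20], the items inside a hard context are designed jointly. We do not claim the lower bound when every item is drawn independently.

## 3 Algorithm and Analysis

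### 3.1 Algorithm: Settle-and-Audit

**Main Idea.** The algorithm keeps a log-concave density $\pi_t$ on parameters and predicts scores with its mean. It first duels any pair whose predicted difference is small compared with its uncertainty. Once no such pair remains, items with close predicted scores also have close true scores, and the context behaves as if it had about $m$ items.

The algorithm then trusts the predicted leader, except for occasional *audits* of lower items. An audit plays the leader with up to $q-1$ challengers, so a much better item among them is exposed at once. Two further routines deal with noise: one for moderate predicted gaps, and one for items nearly tied with the leader.

**Parameters.** Let $L=C_0\log(2dKBT)$ for a sufficiently large absolute constant $C_0$. Set
$$\varepsilon=\sqrt{\frac{d+B^2(1+m/q)}{T}},\qquad \beta=\frac d{B^2},\qquad \eta=\frac{d}{32\varepsilon T},\qquad \lambda=6dL,\qquad \rho=\frac{1}{d^{1/4}L}.$$
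For $k\ge0$, set
$$\Delta_k=2^k\max\{4L,\varepsilon\},\qquad p_k=\frac{\varepsilon}{4\Delta_k},\qquad \tau_k=\frac{\beta\Delta_k}{32}.$$
Note that $\sum_kp_k\le1/2$.

**Open pairs, bands and probes.** Let $\mu_t$ be the mean of $\pi_t$, and let $\mathrm{sd}_t(z)$ be the standard deviation of $\vartheta^\top z$ for $\vartheta\sim\pi_t$. A pair of items with difference $z$ is *open* if
$$\mathrm{sd}_t(z)>\frac{\rho}{2\lambda}\qquad\text{and}\qquad|\mu_t^\top z|\le2+\frac{\mathrm{sd}_t(z)}{10}.$$

The *leader* $x_t^0$ maximizes $\mu_t^\top x$ over $\mathcal S_t$. The *predicted gap* of $x$ is $a_t(x)=\mu_t^\top(x_t^0-x)$. *Band* $0$ contains the items with $2<a_t(x)\le\Delta_0$. Band $k\ge1$ contains those with $\Delta_{k-1}<a_t(x)\le\Delta_k$.

A *probe* of a nonempty band $k$ is a random item of that band. With probability $1/2$ it is uniform on the band. Otherwise it is an item of the band whose predicted gap is nearest to a uniform point of $[0,\Delta_k]$.

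**Experts.** An expert is a pair $(H,u)$ with $u\in\mathbb R^d$ and $H\in\{4L,8L,16L,\dots\}\cap[0,2B]$. The algorithm keeps a finite measure $\omega$ on experts. Initially, for each $H$, it gives $u$ the probability measure $Q_H=N(0,\frac{H^2}{128L}I)$.

---

**Algorithm 1: Settle-and-Audit**

Start with $\pi_1(\vartheta)\propto e^{-\beta\|\vartheta\|^2/2}\,\mathbf 1(\|\vartheta\|\le2B)$. Each round begins with $g_t=0$ and $\mathcal L_t\equiv1$. To *record* a duel means to set $\mathcal L_t(\vartheta)$ to the probability of its observed outcome under $\vartheta$.

1. **Settling round.** If $\mathcal S_t$ has an open pair, duel it, record the duel, and go to Step 4.
2. **Alarm round.** If band $0$ is nonempty, draw a probe $y_t$ of it, and put $z_t=y_t-x_t^0$ and $F_t=\{(H,u):u^\top z_t\ge H/2\}$. If $\omega(F_t)\ge1$, do the following: duel $\{x_t^0,y_t\}$, record the duel, set $\omega$ to zero on $F_t$ if the leader wins, and go to Step 4.
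3. **Regular round.** Select at most one nonempty band, choosing band $k$ with probability $p_k$.
   - *Audit of band $0$.* Duel $\{x_t^0,y_t\}$, record the duel, and set $g_t=\eta(x_t^0-\bar x_t)$. If the leader wins, set $\omega$ to zero on $F_t$. Otherwise double $\omega$ on $F_t$.
   - *Audit of band $k\ge1$.* Play the set formed by $x_t^0$ and $q-1$ independent probes of band $k$. Set $g_t=\eta(x_t^0-\bar x_t)+\tau_k(o_t-x_t^0)$.
   - *No band selected.* Let Algorithm 2 play from $\mathcal G_t=\{x\in\mathcal S_t:a_t(x)\le\rho\}$.
4. Update $\pi_{t+1}(\vartheta)\propto\pi_t(\vartheta)\,\mathcal L_t(\vartheta)^{1/4}\,e^{g_t^\top\vartheta/2}$.

---

**Algorithm 2: Refine** (input: a set $\mathcal G$)

Stage $s\ge1$ has accuracy $\delta_s=2^{-s}\rho$ and its own list of duels $(z_i,Y_i)$. Here $z_i$ is the first item minus the second, and $Y_i$ is $2$ if the first item won and $-2$ otherwise. Using this list, put
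$$V_s=B^{-2}I+\sum_iz_iz_i^\top,\qquad\hat\theta_s=V_s^{-1}\sum_iY_iz_i.$$
Start with $s=1$ and $\mathcal G^1=\mathcal G$, and repeat until a set has been played.

1. If $\delta_s\le\sqrt{d/T}$, play one item of $\mathcal G^s$.
2. Otherwise, if a pair in $\mathcal G^s$ has difference $z$ with $\|z\|_{V_s^{-1}}>\delta_s/L$, duel the first such pair and add it to the list of stage $s$.
3. Otherwise, let $\mathcal G^{s+1}$ contain the items of $\mathcal G^s$ whose $\hat\theta_s$-score is within $\delta_s$ of the largest, and increase $s$.

---

Feedback received by Refine never changes $\pi_t$ or $\omega$.

### 3.2 Analysis

Fix $\theta$ and the context sequence. We assume $T\ge d^2L^2$ in the lemmas, since otherwise $R_T\le2BT$ already proves Thm. 6.

Let $\Psi_t=\log(\pi_1(\theta)/\pi_t(\theta))$, and call round $t$ *good* if $\Psi_t\le3dL$. This is determined before the round starts. We use four quantities, each set to zero in rounds where it is not defined.

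- For a recorded duel with difference $z$, let $\iota_t=\frac12\mathbf E_{\vartheta\sim\pi_t}\big(\sigma(\vartheta^\top z)-\sigma(\theta^\top z)\big)^2$.
- For an audit, let $c_t=\theta^\top(x_t^0-\bar x_t)$.
- For an audit of band $k\ge1$, let $\Gamma_t=\frac14\tau_k(\Delta_k+b_t)\mathbf 1(o_t\ne x_t^0)$, where $b_t=\max_{x\in\mathcal X_t}\theta^\top(x-x_t^0)$.
- For a non-settling round, let $h_t=\max_{x:\,a_t(x)>2}\big(\theta^\top(x-x_t^0)\big)^+$.

A *surprise* is an alarm or an audit of band $0$ with $\theta^\top z_t\ge-1$.

**Lemma 1 (Budget).** *There is an event $\mathcal E$ of probability at least $1-e^{-L/2}$, not depending on the feedback of Refine, on which every round is good and every winner outside Refine scores less than $L$ below the best item played. Moreover,*
$$\mathbf E\sum_t(\iota_t+\eta c_t^++\Gamma_t)=O(dL).$$

**Lemma 2 (Settled contexts).** *The expected number of settling rounds is $O(d^{7/2}L^5)$, and that of surprises is $O(dL)$. In a good non-settling round, every difference $z$ of two items satisfies*
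$$|\mu_t^\top z|\le2\ \Longrightarrow\ |(\theta-\mu_t)^\top z|\le\rho,\tag{1}$$
$$|\theta^\top z|\le11\lambda|\mu_t^\top z|+\rho.\tag{2}$$

**Lemma 3 (Probes).** *In a good non-settling round, suppose band $k$ contains an item $x$ with $\theta^\top(x-x_t^0)=h\ge0$. Then a probe $y$ of band $k$ satisfies $\theta^\top(y-x_t^0)\ge h/2-1$ with probability*
$$P\gtrsim\max\Big\{\frac1K,\ \frac1{\Delta_k},\ \min\Big\{1,\frac h{\lambda\Delta_k}\Big\}\Big\}.$$

The three terms account for $K$, $B$ and $d$ in the definition of $m$.

**Lemma 4 (Overlooked items).** *The expected number of alarms is $O(dL)$, and*
$$\mathbf E\sum_{t\text{ good and regular}}h_t=O(L^4\varepsilon T+Bd^2L^2).$$

**Lemma 5 (Refine).** *Give Refine a fixed sequence of at most $T$ sets, each with at most $K$ items whose scores differ by at most $2\rho$. Its expected regret against the best items of these sets is $O(L^3\sqrt{dT})$.*

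**Theorem 6 (Regret of Settle-and-Audit).** *For every fixed context sequence and every $\|\theta\|\le B$,*
$$\mathbf ER_T=O\Big(L^5\Big[\sqrt{dT}+B\sqrt{(1+m/q)T}+Bd^{7/2}\Big]\Big).$$

*Proof (sketch).* Settling and alarm rounds cost at most $2B$ each, and Lemmas 2 and 4 count them. The regret of a regular round comes from an overlooked item, from the cost of an audit, or from Refine. Lemmas 4, 1 and 5 bound these three parts. Complete proofs are in Appendix A. ∎

## 4 Lower Bound

**Main Idea.** Each of $N$ contexts has a safe item $0$ followed by a ladder of $n$ poor items. The rungs are about $\log T$ apart, so the highest rung played almost always wins. An alternative parameter makes one rung $j$ the best item in one context $v$.

There are far more alternatives than dimensions, so an alternative also moves rung $j$ in the other contexts. This would normally reveal it, because rung $j$ would cross its neighbours. We prevent this by pushing all later rungs down. Rung $j$ then has room to move without changing the order.

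Throughout this section, $\ell=\log(4T)$. For an integer $n\ge1$, put $\gamma=B/(6\lceil\log_2n\rceil+42)$, and assume
$$n\le\min\Big\{K-1,\ T,\ \frac d{23\ell},\ \frac\gamma\ell\Big\}.\tag{3}$$

**Lemma 7 (Hidden rung).** *Under (3), for every $N\le T$ there are $N$ contexts with items labelled $0,\dots,n$, and parameters $\theta_0$ and $\theta_{j,v}$ ($j\in[n]$, $v\in[N]$) of norm at most $B$, with the following properties. Under $\theta_{j,v}$, call item $j$ of context $v$ special. Under $\theta_0$, no item is special.*

1. *Item $0$ has score $0$. A special item has score at least $\gamma$. Every other item has score at most $-\gamma$.*
2. *If $i<i'$ are non-special items of one context, the score of $i$ exceeds that of $i'$ by at least $(i'-i)\ell$.*

**Theorem 8 (Regret lower bound).** *Under (3), there is a context distribution such that every algorithm has*
$$\mathbf ER_T\ge\frac\gamma{16}\sqrt{T\max\{1,n/q\}}$$
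*for some $\|\theta\|\le B$. Under this $\theta$, the best item of every context leads all others by at least $\gamma$.*

*Proof (sketch).* Until the special item is played, the feedback is essentially the same under all parameters. Searching all $nN$ candidates costs about $\gamma nN/\min\{q,n\}$. Missing the special item costs about $\gamma T/N$. We choose $N$ to balance the two. The complete proof is in Appendix B. ∎

We also need the familiar bound of [8, 20] in a form valid for every $K\ge2$. Appendix B includes its short proof.

**Lemma 9.** *If $T\ge d^2$, then $\mathcal R_q\ge\sqrt{dT}/4$.*

## 5 The Effect of the Subset Size

**Theorem 10 (Minimax regret).** *Let $K\ge q\ge2$, $B\ge1$, $T\ge d^7$ and $d\ge23\log(4T)$. Then*
$$\mathcal R_q=\tilde\Theta\Big(\sqrt{dT}+B\sqrt{(1+m/q)T}\Big),\qquad m=\min\{K,B,d\}.$$
*The same holds for the minimax regret over fixed context sequences.*

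*Proof.* The upper bound is Thm. 6, since $Bd^{7/2}\le B\sqrt T$. Lemma 9 gives the first term of the lower bound.

If $B<35\ell^2$, the second term is $O(\ell^3\sqrt T)$, so Lemma 9 covers it too. Otherwise let
$$n=\Big\lfloor\min\Big\{K-1,\ \frac d{23\ell},\ \frac B{35\ell^2}\Big\}\Big\rfloor\ge1.$$
As $n\le d\le T$, we have $\gamma\ge B/(35\ell)$, so (3) holds. Also $n\gtrsim m/\ell^2$. Thm. 8 now gives $\mathcal R_q\gtrsim\ell^{-2}B\sqrt{(1+m/q)T}$. ∎

Comparing the terms of this formula gives the following.

**Corollary 11.** *Under the assumptions of Thm. 10:*

1. *$\mathcal R_2/\mathcal R_q=\tilde O(\sqrt{\min\{q,m\}})$, and this order is attained whenever $B\ge\sqrt d$.*
2. *If $K\ge B$, then, up to logarithmic factors, regret $\sqrt{dT}$ is achievable exactly when $B\le\min\{(qd)^{1/3},\sqrt d\}$.*

So, for $K\ge B$, the rate of [20] extends up to norm $d^{1/3}$ with duels and up to norm $\sqrt d$ with large subsets. It extends no further.

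**Corollary 12.** *For no fixed $a>0$ is there an algorithm with expected regret $\tilde O(d^a\sqrt T+(dB)^a)$ for all $d,B,T$, even when $K=q=2$.*

*Proof.* Take $n=1$, $d=\lceil23\ell\rceil$ and $B=T^{1/(2a+2)}$. The proposed bound is $\sqrt T$ times a power of $\log T$. For large $T$, Thm. 8 gives $\Omega(B\sqrt T)$. ∎

## 6 Conclusion and Future Scopes

Whether larger subsets help depends on the scale of the scores. At constant scale, regret comes from separating nearly tied items, and $q$ does not affect its order. At large scale, regret comes from searching for overlooked items. In the range of Thm. 10, subsets reduce this second cost by $\sqrt q$ until $q$ reaches $\min\{K,B,d\}$. This answers the quality-gap question of [20] in the minimax sense. It does not give a formula for each instance.

Several questions remain. We have not determined the minimax regret for $T<d^7$, for dimensions below order $\log T$, or for independently drawn items. Our logarithmic factors are not optimized. It would also be useful to attain Thm. 6 with an efficient algorithm.

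# Supplementary

## A Appendix for Sec. 3

### A.1 Standard facts

**Fact 1** ([18, Sec. 5]). One-dimensional marginals of a log-concave density are log-concave. Let $Y$ be a real log-concave variable with mean $\bar y$ and standard deviation $s>0$. Its density is at most $1/s$. Each of $\{Y\ge\bar y\}$ and $\{Y\le\bar y\}$ has probability at least $1/e$. For $u\ge0$, $\Pr(|Y-\bar y|\ge us)\le e^{1-u}$.

**Fact 2** ([5]). A density proportional to $e^{-\beta\|\vartheta\|^2/2}f(\vartheta)$, with $f$ log-concave, has covariance at most $I/\beta$.

Since $\sigma$ is log-concave, every $\pi_t$ and each of its exponential tilts has this form. The Hessian of the log-moment generating function is therefore at most $I/\beta$, which gives
$$\log\mathbf E_{\pi_t}e^{g^\top(\vartheta-\theta)}\le g^\top(\mu_t-\theta)+\frac{\|g\|^2}{2\beta}.\tag{4}$$

Predicted gaps are at most $4B$. Hence at most $L$ bands are nonempty, and a nonempty band $k\ge1$ has $8L\le\Delta_k\le8B$. The definitions and $T\ge d^2L^2$ give
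$$\beta\varepsilon\ge32\Big(1+\frac mq\Big)\eta,\qquad\eta B\le\frac1{32L},\qquad\frac{4T\eta^2}\beta\le d.\tag{5}$$
They also give $\tau_k\ge2\eta$ for $k\ge1$, and $\eta\Delta_k\le1$ for every nonempty band.

### A.2 Proof of Lemma 1

**Mass near $\theta$.** We have $\|g_t\|\le2+d$, so $\log\pi_t$ is $5dT$-Lipschitz on its support. Also $\pi_1(\theta)$ is at least $e^{-d/2}$ divided by the volume of that support. Let $\mathcal B$ be the ball of radius $e^{-L}$ about $\theta$. Then
$$\pi_t(\mathcal B)\ge e^{-\Psi_t-1-d/2}\Big(\frac{e^{-L}}{2B}\Big)^d\ge e^{-\Psi_t-2dL}.\tag{6}$$
In particular, $\Psi_t\ge-2dL$ always.

**One update.** Cauchy–Schwarz and (4) give $2(\Psi_{t+1}-\Psi_t)\le A_t+D_t$, where
$$A_t=\log\mathbf E_{\pi_t}\sqrt{\mathcal L_t(\vartheta)/\mathcal L_t(\theta)},\qquad D_t=g_t^\top(\mu_t-\theta)+\frac{\|g_t\|^2}{2\beta}.$$

**The event.** Let $\mathcal E$ be the intersection of the following three events.

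(i) $\sum_{t\le n}(A_t+\iota_t)\le L$ for every $n\le T$. Bernoulli laws with means $p,p'$ have Hellinger affinity at most $1-(p-p')^2/2$. So the conditional mean of $e^{A_t}$, given the past and the action, is at most $e^{-\iota_t}$. By Ville's inequality, (i) fails with probability at most $e^{-L}$.

(ii) The sum of $\eta\Delta_k$ over all audits, with $k$ the audited band, is at most $2dL$. Each round contributes a variable $X\in[0,1]$ with conditional mean at most $L\eta\varepsilon/4$. Since $e^X\le1+2X$, the sum has exponential moment at most $e^{dL/64}$. So (ii) fails with probability at most $e^{-L}$.

(iii) Every winner outside Refine scores less than $L$ below the best item played. This fails with probability at most $KTe^{-L}$.

Thus $\Pr(\mathcal E)\ge1-e^{-L/2}$.

**Bounding $D_t$.** Outside audits, $D_t=0$. We claim that on $\mathcal E$, an audit of band $k$ satisfies
$$D_t\le2\eta\Delta_k+\frac{4\eta^2}\beta+\frac{\iota_t}2-\eta c_t^+-\Gamma_t.\tag{7}$$
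Use $\|g+g'\|^2\le2\|g\|^2+2\|g'\|^2$ to treat the two parts of $g_t$ separately. The part $\eta(x_t^0-\bar x_t)$ contributes at most
$$\eta\Delta_k+4\eta^2/\beta-\eta c_t^++\eta c_t^-.$$
There are three cases.

- *$k=0$.* Here $c_t^-\le B$, and $c_t^->0$ only in a surprise. In a surprise, $\mu_t^\top z_t<-2$ and $\theta^\top z_t\ge-1$, so Fact 1 gives
$$\iota_t\ge\frac{(\sigma(-1)-\sigma(-2))^2}{2e}.\tag{8}$$
By (5), $\eta c_t^-\le\iota_t/2$.

- *$k\ge1$ and the leader wins.* The second part of $g_t$ vanishes. By (iii), $c_t^-\le b_t<L\le\Delta_k$.

- *$k\ge1$ and the leader loses.* We have $a_t(o_t)>\Delta_k/2$ and, by (iii), $\theta^\top(o_t-x_t^0)>b_t-L$. The second part of $g_t$ therefore contributes at most
$$-\tau_k\Big(\frac{\Delta_k}2+b_t-L-\frac{4\tau_k}\beta\Big)\le-\tau_k\Big(\frac{\Delta_k}4+b_t\Big).$$
Also $\eta c_t^-\le\tau_kb_t/2$. These two bounds sum to at most $-\Gamma_t$.

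This proves (7). Summing, and using (i), (ii) and (5), we find that on $\mathcal E$, for all $n$,
$$2\Psi_{n+1}+\sum_{t\le n}\Big(\frac{\iota_t}2+\eta c_t^++\Gamma_t\Big)\le L+4dL+d\le6dL.$$
Hence every round is good on $\mathcal E$. Since $\Psi_{T+1}\ge-2dL$, the full sum is at most $10dL$ there. Each summand is always $O(d)$, so the complement of $\mathcal E$ adds $O(dTe^{-L/2})=O(1)$ to its expectation. ∎

### A.3 Proof of Lemma 2

The count of surprises follows from (8) and Lemma 1.

Let $z$ be the difference of an open pair, and write $\bar y=\mu_t^\top z$ and $s=\mathrm{sd}_t(z)$. By Fact 1, each of the events $\vartheta^\top z\ge\bar y+s/5$ and $\vartheta^\top z\le\bar y-s/5$ has probability at least $1/e-1/5$. Since $|\bar y|\le2+s/10$, the interval $[\bar y-s/5,\bar y+s/5]$ contains an interval of radius $s/10$ centred in $[-2,2]$. So $\sigma$ increases across it by $\Omega(\min\{s,1\})$.

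On one of the two events, $\sigma(\vartheta^\top z)$ differs from $\sigma(\theta^\top z)$ by at least half of this increase. Thus $\iota_t\gtrsim(\rho/\lambda)^2$. By Lemma 1, the expected number of settling rounds is $O(dL\lambda^2/\rho^2)=O(d^{7/2}L^5)$.

In a good round, (6) gives $\pi_t(\mathcal B)\ge e^{-5dL}$. For $\|z\|\le2$, every $\vartheta\in\mathcal B$ has $|(\vartheta-\mu_t)^\top z|\ge|(\theta-\mu_t)^\top z|-2e^{-L}$. The tail bound of Fact 1 then forces
$$|(\theta-\mu_t)^\top z|\le\lambda\,\mathrm{sd}_t(z)+2e^{-L}.$$

Suppose the pair is not open. If $\mathrm{sd}_t(z)\le\rho/(2\lambda)$, the right side is at most $\rho$. Otherwise $\mathrm{sd}_t(z)<10(|\mu_t^\top z|-2)$, so $|\mu_t^\top z|>2$ and the right side is at most $10\lambda|\mu_t^\top z|$. Both (1) and (2) follow. ∎

### A.4 Proof of Lemma 3

The probe equals $x$ with probability at least $1/(2K)$.

For any $w>0$, a uniform point of $[0,\Delta_k]$ is within $w$ of $a_t(x)$ with probability at least $\min\{1,w/\Delta_k\}$. In that case the nearest item $y$ satisfies $|\mu_t^\top(x-y)|\le2w$.

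For $w=1/4$, (1) gives $|\theta^\top(x-y)|\le1$. For $w=h/(44\lambda)$, (2) gives $|\theta^\top(x-y)|\le h/2+1$. Either bound implies $\theta^\top(y-x_t^0)\ge h/2-1$. ∎

### A.5 Proof of Lemma 4

When $h_t>0$, fix an item attaining it. We split the sum according to the band of that item.

**Part 1: bands $k\ge1$.** Condition on the history up to the start of Step 3 in a good round. Band $k$ is audited with probability $p_k$. At least one of its $q-1$ probes satisfies the conclusion of Lemma 3 with probability $\Omega(\min\{1,qP\})$. In that case $b_t\ge h_t/2-1$, and the leader loses with probability at least $\sigma(-1)$. Since $p_k\tau_k=\beta\varepsilon/128$, the conditional mean of $\Gamma_t$ is
$$\Omega\big(\beta\varepsilon(\Delta_k+h_t)\min\{1,qP\}\big).$$

Apply each of the three bounds on $P$, using $\Delta_k\le8B$ for the second. This gives
$$(\Delta_k+h_t)\min\{1,qP\}\gtrsim h_t\min\Big\{1,\frac q{\min\{K,B,\lambda\}}\Big\}\gtrsim\frac{h_t}{L(1+m/q)}.$$
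By (5), the conditional mean of $\Gamma_t$ is $\Omega(\eta h_t/L)$. By Lemma 1, these rounds contribute $O(dL^2/\eta)=O(L^2\varepsilon T)$.

**Part 2: alarms.** The total mass of $\omega$ starts at no more than $L$. It grows only in audits of band $0$, by less than $1$ each time, so it never exceeds $L+T$.

Consider a duel on $z_t$ that is not a surprise. The leader wins it with probability at least $1/2$. If it is an audit, the expected change of mass is therefore nonpositive. If it is an alarm, the expected change is at most $-1/2$. As the mass stays nonnegative,
$$\tfrac12\,\mathbf E\#\{\text{alarms that are not surprises}\}\le L+\mathbf E\#\{\text{surprises}\}.$$
By Lemma 2, the expected number of alarms is $O(dL)$.

**Part 3: audits of band $0$.** For an expert scale $H$, let $n_H$ count the audits of band $0$ with $\theta^\top z_t\ge H$. Fix a realization in $\mathcal E$, and let
$$U=\{u:\ |u^\top z_t|\le H/4\text{ for every realized }z_t\}.$$
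Gaussian tails give $Q_H(U)\ge1-2Te^{-L}\ge1/2$. Write $v=H^2/(128L)$. Since $U$ is symmetric,
$$Q_H(\theta+U)=e^{-\|\theta\|^2/(2v)}\int_U\cosh(u^\top\theta/v)\,dQ_H(u)\ge\tfrac12e^{-64LB^2/H^2}.$$

Take an expert $(H,u)$ with $u\in\theta+U$. It belongs to $F_t$ only if $\theta^\top z_t\ge H/4\ge L$. On $\mathcal E$ the leader loses every such duel, so this expert is never set to zero. It belongs to $F_t$ whenever $\theta^\top z_t\ge H$, so it is doubled at least $n_H$ times. Therefore
$$2^{n_H-1}e^{-64LB^2/H^2}\le L+T.$$
Since $H\le2B$, this gives $n_H=O(LB^2/H^2)$.

Put $\phi_t=(\theta^\top z_t+1)^+\le3B$ when $z_t$ is drawn, and $\phi_t=0$ otherwise. A duel on $z_t$ with $\phi_t>0$ is a surprise. Among audits of band $0$, those with $\theta^\top z_t<4L$ thus contribute $O(dL^2)$ to $\mathbf E\sum\phi_t$. The others contribute at most $\sum_H3Hn_H=O(B^2)$ on $\mathcal E$, and the complement of $\mathcal E$ adds $O(1)$. Alternatively, we may bound every surprise by $3B$. Hence
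$$\mathbf E\sum_{\text{audits of band }0}\phi_t=O\big(\min\{B^2+dL^2,\ BdL\}\big).$$

Given $z_t$, a regular round audits band $0$ with probability $p_0$. Adding the alarm rounds, we obtain
$$\mathbf E\sum_t\phi_t=O\Big(BdL+\frac{\min\{B^2+dL^2,\ BdL\}}{p_0}\Big).\tag{9}$$

**Part 4: band $0$.** Consider a good non-settling round in which $h_t>0$ is attained in band $0$. Before $y_t$ is drawn, Lemma 3 shows that the conditional mean of $\phi_t$ is at least $Ph_t/2$.

If $\Delta_0=4L$, then $P\gtrsim1/L$ and $p_0=\varepsilon/(16L)$. By (9) and $(B^2+d)/\varepsilon\le\varepsilon T$, these rounds contribute $O(BdL^2+L^4\varepsilon T)$.

If $\Delta_0=\varepsilon$, then $p_0=1/4$. Rounds with $h_t\le\varepsilon$ contribute at most $\varepsilon T$. In the others $P\gtrsim1/\lambda$, so by (9) they contribute $O(\lambda BdL)=O(Bd^2L^2)$.

Together with Part 1, this proves the lemma. ∎

### A.6 Proof of Lemma 5

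Each duel added to stage $s$ multiplies $\det V_s$ by at least $1+\delta_s^2/L^2$. The total increase of $\log\det V_s$ is at most $d\log(1+4TB^2)\le dL$. So stage $s$ holds at most $N_s=2dL^3/\delta_s^2$ duels.

Generate the outcomes of each stage from its own independent random sequence. The sets that reach stage $s$, and the vectors added to its list, depend only on the inputs and on the sequences of lower stages. Condition on those sequences, as in [2]. The outcomes at stage $s$ are then independent, and we can write
$$Y_i=\theta^\top z_i+e_i+\xi_i.$$
Here $\xi_i$ is centred and lies in an interval of length $4$, and
$$|e_i|=|2\tanh(\theta^\top z_i/2)-\theta^\top z_i|\le|\theta^\top z_i|^3/12.$$

For a difference $z$ of two items in $\mathcal G^s$, put $\alpha_i=z^\top V_s^{-1}z_i$. Then $\sum_i\alpha_i^2\le\|z\|_{V_s^{-1}}^2$, and
$$z^\top(\hat\theta_s-\theta)=-B^{-2}z^\top V_s^{-1}\theta+\sum_i\alpha_i\xi_i+\sum_i\alpha_ie_i.$$
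The first term has absolute value at most $\|z\|_{V_s^{-1}}$. By Hoeffding's inequality and a union bound, the second has absolute value at most $\sqrt{8L}\,\|z\|_{V_s^{-1}}$ for all rounds, stages and pairs, except with probability $2TK^2Le^{-L}\le1/T$. Assume this event.

We show by induction on rounds and stages that $\mathcal G^s$ contains a best item of $\mathcal G$, and that its scores differ by at most $4\delta_s$. For $s=1$ this is the hypothesis of the lemma.

Suppose Step 3 is reached at stage $s$. Every duel in the list has $|e_i|\le6\delta_s^3$ by induction. The third term therefore has absolute value at most $6\delta_s^3\sqrt{N_s}\,\|z\|_{V_s^{-1}}\le\|z\|_{V_s^{-1}}$, by the choice of $\rho$. Thus
$$|z^\top(\hat\theta_s-\theta)|\le(2+\sqrt{8L})\,\delta_s/L\le\delta_s.$$
A best item survives, and every survivor is within $2\delta_s=4\delta_{s+1}$ of it. This completes the induction.

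On this event the regret is at most
$$4T\sqrt{d/T}+\sum_{s:\ \delta_s>\sqrt{d/T}}4\delta_sN_s=O(L^3\sqrt{dT}).$$
The failure event adds at most $2\rho\le1$ in expectation. ∎

### A.7 Proof of Theorem 6

The complement of $\mathcal E$ contributes at most $2BTe^{-L/2}\le1$. Settling and alarm rounds contribute $O(Bd^{7/2}L^5)$, by Lemmas 2 and 4.

Consider a regular round on $\mathcal E$. By (1), an item with $a_t(x)\le2$ scores at most $\rho$ above the leader. If such an item scores at least as much as the leader, it lies in $\mathcal G_t$. Also by (1), the scores in $\mathcal G_t$ differ by at most $2\rho$. Consequently:

- an audit has regret at most $h_t+\rho+c_t^+$;
- a round played by Refine has regret at most $h_t$ plus its regret within $\mathcal G_t$.

Lemma 4 bounds the sum of the $h_t$. The expected number of audits is at most $T\sum_kp_k\le\varepsilon T$. Lemma 1 gives $\mathbf E\sum_tc_t^+=O(dL/\eta)=O(L\varepsilon T)$.

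Finally, condition on all randomness outside Refine. This fixes the inputs of Refine and whether $\mathcal E$ holds, and it does not change the law of the feedback of Refine. On $\mathcal E$, Lemma 5 applies and contributes $O(L^3\sqrt{dT})$.

Adding these bounds and using $\varepsilon T\le\sqrt{dT}+B\sqrt{(1+m/q)T}$ proves the theorem. ∎

## B Appendix for Sec. 4

### B.1 Proof of Lemma 7

Let $r=\lceil16\ell\rceil$. There are unit vectors $w_1,\dots,w_N\in\mathbb R^r$ with $|w_v^\top w_{v'}|\le1/2$ for $v\ne v'$. Indeed, normalized random sign vectors fail with probability at most $N^2e^{-r/8}<1$.

Let $D=\lceil\log_2n\rceil+1$. The set $[2^{D-1}]$ has fewer than $4n$ dyadic intervals, and we give each one a coordinate. Let $f_i$ indicate the $D$ intervals that contain $i$. Let $f_j'$ indicate a partition of $\{j+1,\dots,2^{D-1}\}$ into at most $D$ dyadic intervals. Then $f_i^\top f_j'=\mathbf 1(i>j)$.

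Item $0$ of every context is the zero vector. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Item $i\in[n]$ of context $v$ is
$$x_{v,i}=\frac1{\sqrt{D+6}}\Big(1+\frac{i\ell}\gamma,\ \ f_i,\ \ e_i\otimes(w_v,1)\Big).$$
The parameters are
$$\theta_0=\gamma\sqrt{D+6}\,(-1,\ 0,\ 0),\qquad\theta_{j,v}=\gamma\sqrt{D+6}\,\Big(-1,\ \ -6f_j',\ \ 6\,e_j\otimes\big(w_v,-\tfrac12\big)\Big).$$

These vectors use at most $1+4n+n(r+1)\le23n\ell\le d$ coordinates. Since $i\ell\le\gamma$, we have $\|x_{v,i}\|\le1$. Also
$$\|\theta_0\|^2\le\|\theta_{j,v}\|^2\le\gamma^2(D+6)(36D+46)\le36\gamma^2(D+6)^2=B^2.$$

Under $\theta_0$, item $i\ge1$ has score $-\gamma-i\ell$. Under $\theta_{j,v}$, item $i\ge1$ of context $v'$ has score
$$-\gamma-i\ell-6\gamma\,\mathbf 1(i>j)+6\gamma\,\mathbf 1(i=j)\big(w_v^\top w_{v'}-\tfrac12\big).$$
So items before $j$ are unchanged, and items after $j$ are lowered by $6\gamma$. If $v'\ne v$, item $j$ is lowered by an amount in $[0,6\gamma]$. If $v'=v$, its score is $2\gamma-j\ell\ge\gamma$. Both properties follow. ∎

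### B.2 Proof of Theorem 8

Let $q'=\min\{q,n\}$ and $N=\lceil\sqrt{Tq'/n}\rceil$. Since $n\le T$, we have $N\le2\sqrt{Tq'/n}$. Also $N\le T$. In each round, draw an index $v_t$ uniformly from $[N]$ and present the corresponding context of Lemma 7. The claim about gaps follows from property 1.

Fix an algorithm. Let $\mathbf E_\circ$ denote expectation in the *ideal process*, where the played item with the smallest label always wins.

By property 2, if no special item is played, the true winner differs from the ideal one with probability at most $\sum_{i\ge1}e^{-i\ell}\le1/(2T)$. Hence, on histories in which no special item has been played, the true law is at least $(1-\frac1{2T})^T\ge\frac12$ times the ideal law.

Let $M$ be the number of rounds in which the played set is not $\{0\}$.

**Case 1: $\mathbf E_\circ M>nN/(4q')$.** In each of these $M$ rounds, at least half of the played items have a nonzero label. Under $\theta_0$, such a round costs at least $\gamma/2$. Therefore
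$$\mathbf E_{\theta_0}R_T\ge\frac12\cdot\frac\gamma2\cdot\frac{nN}{4q'}\ge\frac\gamma{16}\sqrt{\frac{Tn}{q'}}.$$

**Case 2: $\mathbf E_\circ M\le nN/(4q')$.** For $j\in[n]$, say that round $t$ *touches* $(j,v)$ if $v_t=v$ and item $j$ is played. There are at most $q'M$ touches in total. Let $U_{j,v}$ count the rounds $t$ such that $v_t=v$ and $(j,v)$ is untouched in rounds $1,\dots,t$.

The index $v_t$ is uniform and independent of the past. So the expected number of $j$ for which $(j,v_t)$ was touched before round $t$ is at most $q'\mathbf E_\circ M/N$. Subtracting also the touches made in round $t$ itself, and summing over $t$, gives
$$\sum_{j,v}\mathbf E_\circ U_{j,v}\ge T\Big(n-\frac{q'\mathbf E_\circ M}N\Big)-q'\mathbf E_\circ M\ge\frac{3nT}4-\frac{nN}4\ge\frac{nT}2.$$

Some pair therefore has $\mathbf E_\circ U_{j,v}\ge T/(2N)$. Under $\theta_{j,v}$, each round counted by $U_{j,v}$ costs at least $\gamma$, and no special item has been played up to and including that round. Thus
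$$\mathbf E_{\theta_{j,v}}R_T\ge\frac\gamma2\cdot\frac T{2N}\ge\frac\gamma8\sqrt{\frac{Tn}{q'}}.$$

Since $n/q'=\max\{1,n/q\}$, the theorem follows. ∎

### B.3 Proof of Lemma 9

Let $\delta=\sqrt{d/T}$, and draw $\theta$ uniformly from $\{-\delta,\delta\}^d$. Its norm is $d/\sqrt T\le1$. In each round present $\{0,e_i\}$, where $e_i$ is a uniformly random standard basis vector of $\mathbb R^d$.

Consider two parameters that differ only in coordinate $i$. A duel in context $i$ has KL divergence $\delta\tanh(\delta/2)\le\delta^2/2$ between them, and every other observation has divergence zero. The histories before any round therefore have divergence at most $T\delta^2/(2d)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

In context $i$, the regrets of any action under the two parameters sum to $\delta$. The average of the two expected regrets in that context is thus at least $\frac\delta2(1-\frac12)=\delta/4$. Averaging over $i$ and $\theta$, and summing over rounds, gives $T\delta/4=\sqrt{dT}/4$. ∎
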